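\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\bar\beta}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\centerline{\textsc{\large Sharp lower bounds for the convergence}}
\centerline{\textsc{\large of R\'enyi entropies of maxima}}
\vspace{0.3in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Saeb (2014b) bounds the error in the R\'enyi entropy of normalized maxima by the uniform error in their density. We ask how much faster the entropy can converge. Suppose that the parent law has a bounded, eventually continuous density satisfying a von Mises condition for the Gumbel or the Fr\'echet law. Let $\Delta_n$ be the largest entropy error over any four fixed orders $\beta>1$, with arbitrary norming constants, and let $D_n$ be the $L^1$ error of the best normalized density. Assume that $D_n$ does not decay faster than every power of $n$. We prove that $\Delta_n$ is not $o(D_n^3)$, and that it is not $o(D_n^2)$ except possibly in the Gumbel domain when $D_n\asymp 1/n$. Both exponents are attained, for all orders $\beta>1$ at once. In the Gumbel domain four orders are needed: any three entropies can converge faster than every power of $n$ while $D_n\asymp1/n$.

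\vspace{0.15in}\noindent{\bf Keywords:} R\'enyi entropy, Lower bound, Max stable laws, Von Mises condition, Mercerian theorem.

\vspace{0.15in}\noindent{\bf MSC 2020 classification:} 60G70, 94A17, 26A12

\section{Introduction}
For $\beta>1$, a probability density $f$ has R\'enyi entropy
\[H_\beta(f)=\frac1{1-\beta}\log\int f(x)^\beta\,dx .\]
Let $M_n$ be the maximum of $n$ independent variables with distribution function $F$, density $f$ and right endpoint $x_F$. Write $g_n$ for the density of $(M_n-b_n)/a_n$. We consider the limit laws $G_\gamma$, $\gamma\ge0$, defined by
\[G_\gamma(q(z))=\Lambda(z)=\exp(-e^{-z}),\qquad q(z)=\int_0^ze^{\gamma w}dw .\]
Thus $G_0$ is the Gumbel law, and $G_\gamma$ for $\gamma>0$ is an affine image of the Fr\'echet law of index $1/\gamma$. We put $g=G_\gamma'$ and $\lambda=\Lambda'$.

Convergence of $g_n$ was established by de Haan and Resnick (1982). Rates for distribution functions and densities are due to Smith (1982), Resnick (1987) and Omey (1988). Exact rates in total variation were found by de Haan and Resnick (1996) under second order regular variation. Falk and Marohn (1993) proved converse theorems linking the rate for extremes to the von Mises remainder, and Rootz\'en (1984) showed that maxima can converge exponentially fast. For entropy, Saeb (2014a) gave conditions for $H_\beta(g_n)\to H_\beta(g)$. Saeb (2014b) bounded $|H_\beta(g_n)-H_\beta(g)|$ by a multiple of $\sup|g_n-g|$, and hence, under regularity conditions, by the von Mises remainder plus $O(ne^{-\sqrt n})$. Johnson (2020) proved convergence in relative entropy for a class of laws in the Gumbel domain, and found that the Shannon entropy of exponential maxima has error $-1/(2n)+O(n^{-2})$. We know of no earlier lower bound for R\'enyi entropies of maxima that holds for general $F$ and all norming constants.

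The purpose of this article is to determine how far the inequality of Saeb (2014b) can be improved. A single order gives no lower bound, since $H_\beta(g_n)=H_\beta(g)$ for a suitable choice of $a_n$. We therefore fix $1<\beta_1<\beta_2<\beta_3<\beta_4$ and compare
\[\Delta_n=\max_i|H_{\beta_i}(g_n)-H_{\beta_i}(g)|,\]
for arbitrary norming constants, with
\[D_n=\inf_{a_n,b_n}\int|g_n-g|,\qquad d_n=\inf_{a_n,b_n}\sup|g_n-g| .\]

Let $V$ be the inverse of $\eta=-\log(-\log F)$ near $x_F$, and put $\varphi(t)=\gamma t-\log V'(t)$. We use the von Mises condition in the following forms.
\begin{itemize}
\item[(V)] The density $f$ is bounded, it is positive and continuous to the left of and near $x_F$, and $\varphi(t+z)-\varphi(t)\to0$ as $t\to\infty$ for each $z$.
\item[(V$^+$)] In addition, $\varphi$ is Lipschitz near $\infty$.
\end{itemize}
If $f$ is differentiable, then $\varphi'=\gamma-h(V)$ with $h=(1/\eta')'$. So, for such bounded densities, the condition $h\to0$ of Saeb (2014b) gives (V$^+$) with $\gamma=0$. Likewise $xf(x)/(1-F(x))\to1/\gamma$ gives the limit in (V) for $\gamma>0$.

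Assume (V), and assume that $D_n$ does not decay faster than every power of $n$. We prove that
\[\limsup_{n\to\infty}\frac{\Delta_n}{D_n^3}>0,\qquad\text{and}\qquad \limsup_{n\to\infty}\frac{\Delta_n}{D_n^2}>0\ \text{ unless $\gamma=0$ and $D_n\asymp\frac1n$.}\]
Under (V$^+$) the first statement also holds with $d_n$ in place of $D_n$ throughout. More generally, $\Delta_n=O(r(n))$ implies $D_n=O(r(n)^{1/3})$ for every regularly varying rate $r$. No monotonicity or second order regular variation is required.

The exponents cannot be lowered. If $Z$ is a Gumbel variable, the maxima from the law of $Z-e^{-Z}$ have $D_n\asymp d_n\asymp n^{-1}$, yet with one choice of $a_n$ all their R\'enyi entropies of order $\beta>1$ converge at rate $n^{-3}$. The exponent $2$ is attained for every $\gamma\ge0$ at every polynomial rate. For $\gamma=0$, no power of $D_n$ is a lower bound if only three orders are used. The Weibull domain is not treated.

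The entropies are nonlinear averages of $\varphi$ against gamma kernels. Their linear parts do not detect rapid oscillation, so we eliminate the linear parts and use the quadratic terms. Exactly one perturbation survives this step, namely $\varphi(t)=ce^{-t}$ with $\gamma=0$, and it is detected at third order. The problem is of Mercerian type, as in Drasin and Shea (1976) and, for systems of kernels, Bingham and Inoue (2000). Our weights are modelled on the P\'olya peaks of that theory. Recording oscillation by a measure at infinite frequency is an idea of Tartar (1990) and G\'erard (1991).

Section 2 estimates the density. Section 3 proves the lower bounds, and Section 4 gives the examples. The classical facts that we quote are collected in Appendix A.

\section{Bounds for the density function}
We assume (V) throughout, and $t=\log n$ whenever $t$ and $n$ occur together. For a kernel or measure $N$ we write
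\[(N\star\chi)(t)=\int\chi(t+z)N(dz),\qquad \hat N(p)=\int e^{-pz}N(dz).\]

Fix a large $t_0$ and continue $\varphi$ as a constant to the left of $t_0$. This changes $F$ only below $V(t_0)$, where the density of $M_n$ has exponentially small mass and supremum. The relevant scales $a_n$ are $n^{\gamma+o(1)}$, so the entropies, $D_n$ and $d_n$ change by exponentially small amounts, which affect none of our statements. We may therefore assume that $V'(t)=e^{\gamma t-\varphi(t)}$ on all of $\R$. Then $M_n$ has the law of $V(t+Z)$, where $Z$ is a Gumbel variable. Put
\[\varphi_t(z)=\varphi(t+z)-\lambda\star\varphi(t),\qquad E(t)=\int\varphi_t(z)^2\lambda(z)\,dz .\]

By Theorem \ref{A1}, for each $\eps>0$ there is a $T$ such that $|\varphi(t+z)-\varphi(t)|\le\eps(1+|z|)$ when $t,t+z\ge T$. Since $\varphi$ is bounded on $(-\infty,T]$, we obtain
\begin{equation}\label{potter}
|\varphi(t+z)-\varphi(t)|\le C_\eps+\eps|z|\quad(t,z\in\R),\qquad \lim_{t\to\infty}\sup_z\frac{|\varphi_t(z)|}{1+|z|}=0 .
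\end{equation}
Hence $E$ is bounded and tends to $0$. As $E$ is a variance and $\lambda(z+y)\ge e^{-y}\lambda(z)$ for $y\ge0$, the function $W=E$ satisfies
\begin{equation}\label{slow}
W(t-y)\ge e^{-1}W(t),\qquad 0\le y\le1 .
\end{equation}

\subsection{Upper bounds in both domains}
\begin{lem}\label{upper}
For large $n$,
\[D_n\le C\sqrt{E(t)},\qquad d_n\le C\Big(\sqrt{E(t)}+\sup_z\lambda(z)^{1/2}|\varphi_t(z)|\Big).\]
Under (V$^+$) we also have $d_n^3\le CE(t)$.
\end{lem}
\begin{proof}
We may assume $E=E(t)>0$. Take $b_n=V(t)$ and $a_n=e^{\gamma t-\lambda\star\varphi(t)}$, and put
\[X(z)=\frac{V(t+z)-b_n}{a_n}=\int_0^ze^{\gamma w-\varphi_t(w)}dw,\qquad \ell(z)=\lambda(z)e^{-\gamma z}.\]
Then $g(q(z))=\ell(z)$ and $g_n(X(z))=\ell(z)e^{\varphi_t(z)}$. Between $0$ and $z$ we have $\lambda\ge\lambda(z)$, so \eqref{potter} and the Cauchy--Schwarz inequality give
\[(1+e^{-z})e^{-\gamma z}|X(z)-q(z)|\le C\sqrt E\,\lambda(z)^{-3/4}.\]
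On the interval $I=\{\lambda\ge E^{3/5}\}$ the right side is at most $CE^{1/20}$. Hence for $z\in I$ we have $X(z)=q(z')$ with $(1+e^{-z})|z'-z|\le C\sqrt E\lambda(z)^{-3/4}$. Since $(\log\ell)'=e^{-z}-1-\gamma$,
\begin{equation}\label{gX}
g(X(z))=\ell(z)\big(1+O(\sqrt E\lambda(z)^{-3/4})\big),\qquad z\in I .
\end{equation}
Therefore
\[\tfrac12\int|g_n-g|=\int\big(\lambda-g(X)X'\big)_+\le C\int_I\lambda\big(|\varphi_t|+\sqrt E\lambda^{-3/4}\big)+\int_{I^c}\lambda\le C\sqrt E .\]
On $X(I)$ the uniform bound follows from \eqref{gX} and \eqref{potter}. For $z\notin I$ we have $g_n(X(z))\le C\lambda(z)^{5/6}\le C\sqrt E$. The density $g$ is unimodal, its mode lies in $X(I)$, and $g\le C\sqrt E$ at the ends of $X(I)$. So $g\le C\sqrt E$ outside $X(I)$, and the bound for $d_n$ follows.

Finally, let $\chi$ be $L$-Lipschitz with $|\chi(z)|\le L(1+|z|)$. Then $|\chi|\ge|\chi(z)|/2$ on an interval of length $|\chi(z)|/(2L(1+|z|))$ that starts at $z$ and points towards $0$. On this interval $\lambda\ge c\lambda(z)$. Hence
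\begin{equation}\label{lip}
\sup_z\big(\lambda^{1/2}|\chi|\big)^3\le C_L\int\lambda\chi^2 .
\end{equation}
Taking $\chi=\varphi_t$ gives the last assertion.
\end{proof}

\subsection{Gumbel domain}
\begin{lem}\label{lower}
Let $\gamma=0$, and suppose that $\int_0^1|\varphi(t+z)-ce^{-t-z}|\,dz=o(e^{-t})$ with $c\ne0$. Then $\liminf nD_n>0$ and $\liminf nd_n>0$.
\end{lem}
\begin{proof}
Take norming constants for which the distance $\delta_n$ from $g_n$ to $\lambda$, in either norm, tends to $0$. The normalized maxima then converge weakly, so $X(z)=(V(t+z)-b_n)/a_n\to z$. The hypothesis and (V) give $\varphi\to0$. Thus, uniformly on $[0,1]$,
\[X(z)-z=\alpha_n+\alpha_n'z+ce^{-t}(e^{-z}-1)+o(e^{-t}),\qquad \alpha_n,\alpha_n'\to0 .\]
The normalized maximum has distribution function $\Lambda(z)$ at the point $X(z)$. Hence $\Lambda(X(z))-\Lambda(z)$ is within $O(\delta_n)$ of a constant on $[0,1]$. The functions $1,\lambda,z\lambda,e^{-z}\lambda$ are linearly independent there. Taylor's formula now gives $|\alpha_n|+|\alpha_n'|+e^{-t}=O(\delta_n)$.
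\end{proof}

\section{Lower bounds for the R\'enyi entropy}
Put $\bb=\beta-1$ and $x=1+(1+\gamma)\bb$, and define the probability density
\[k_\beta(z)=\frac{\beta^x}{\Gamma(x)}\exp(-xz-\beta e^{-z}),\qquad m_\beta(p)=\hat k_\beta(p)=\frac{\Gamma(x+p)}{\Gamma(x)\beta^p}.\]
The ratio $k_\beta/\lambda$ decays exponentially at $+\infty$ and doubly exponentially at $-\infty$. Let
\[K_\beta=\bb^{-1}\log\big(k_\beta\star e^{\bb\varphi}\big),\qquad \Var_\beta=k_\beta\star\varphi^2-(k_\beta\star\varphi)^2 .\]
A subscript $i$ refers to $\beta=\beta_i$. We write $\psi=\Gamma'/\Gamma$ for the digamma function.

\subsection{Preliminary lemmas}
\begin{lem}\label{ent}
\begin{itemize}
\item[i.] $H_\beta(g_n)-H_\beta(g)=\gamma t-\log a_n-K_\beta(t)$.
\item[ii.] $K_\beta=k_\beta\star\varphi+\frac12\bb\Var_\beta+o(E)$ as $t\to\infty$, and the remainder is bounded on $\R$.
\item[iii.] For each $N\ge1$ and all large real $t$,
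\[|K_i(t)-K_1(t)|\le C_N\Big(\max_{e^t<n\le e^t+N}\Delta_n+e^{-Nt}\Big).\]
\end{itemize}
\end{lem}
\begin{proof}
i. The density of $M_n$ at $V(t+z)$ is $\lambda(z)/V'(t+z)$. The integral of its $\beta$th power is therefore
\[e^{-\bb\gamma t}\int\lambda(z)^\beta e^{-\bb\gamma z}e^{\bb\varphi(t+z)}dz,\]
and $\lambda(z)^\beta e^{-\bb\gamma z}=k_\beta(z)\int g^\beta$.

ii. By \eqref{potter}, $\int k_\beta|\varphi_t|^3e^{\bb|\varphi_t|}=o(E)$. Also $\int k_\beta\varphi_t^2=O(E)$. Expand the exponential and then the logarithm. Boundedness follows from \eqref{potter}.

iii. Differentiating the kernel and using \eqref{potter}, we see that every derivative of $K_\beta$ of positive order is bounded. By part i, $|K_i-K_1|\le2\Delta_n$ at $\log n$. Interpolate $K_i-K_1$ by a polynomial at the $N$ nodes $\log n$ with $e^t<n\le e^t+N$. Their spacings are of order $e^{-t}$. So the Lagrange basis polynomials are bounded at $t$, and the interpolation error is $O(e^{-Nt})$.
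\end{proof}

We have $m_i(0)=1$, and also $m_i(1)=1$ if $\gamma=0$. Define kernels $N_i$ by
\[\hat N_i(p)=\frac{m_i(p)-m_1(p)}{p}\quad(\gamma>0),\qquad \hat N_i(p)=\frac{m_i(p)-m_1(p)}{p(p-1)}\quad(\gamma=0).\]
They satisfy $\int|N_i(z)|e^{-sz}dz<\infty$ for all $s>-1$. Indeed, if $\hat N(p_0)=0$, then $\hat N(p)/(p-p_0)$ is the transform of
\[\int_{-\infty}^ze^{p_0(z-w)}N(w)\,dw=-\int_z^\infty e^{p_0(z-w)}N(w)\,dw .\]
For $s\ge0$, let $L_s\subset\R^4$ be the span of $(1,1,1,1)$ and $(\hat N_i(s))_i$. The next lemma is the reason for using four orders.

\begin{lem}\label{four}
Let $s\ge0$. Then $(\hat N_i(s))_i\neq0$. Suppose further that $0\le\kappa<\min_im_i(s)$, and that $\kappa=0$ if $s<2$. Then
\[\big(\bb_i(m_i(s)-\kappa)\big)_i\notin L_s\qquad\text{unless }(\gamma,s,\kappa)=(0,2,1).\]
\end{lem}
\begin{proof}
We use $x>1$ as the variable; $\beta=(x+\gamma)/(1+\gamma)$ is affine in $x$.

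First let $s=0$, or let $s=1$ and $\gamma=0$. Then $m_i(s)=1$, and $L_s$ is spanned by the constants and $(m_i'(s))_i$. Since $-\psi''(x+1)<x^{-2}<-\psi''(x)$, the function $m_\beta'(0)=\psi(x)-\log\beta$ is strictly concave. For the same reason $m_\beta'(1)=\psi(x+1)-\log x$ is strictly convex when $\gamma=0$. Neither function agrees with an affine function at three points, and both assertions follow.

In all other cases $L_s$ is spanned by the constants and $(m_i(s))_i$. Write $\mathsf m(x)=m_\beta(s)$ and $\iota(v)=\min(v_+,1)$, and set
\[\mathcal LS(x)=-\int\psi''(x+v)S(v)\,dv=\int_0^\infty\frac{y^2e^{-xy}}{1-e^{-y}}\int e^{-yv}S(v)\,dv\,dy .\]
By two applications of Theorem \ref{A2}, $\mathcal LS$ has no more zeros than $S$ has sign changes, unless $S=0$. Direct integration gives $\mathcal L[\iota(\cdot-a)]=1/(x+a)$ for $x+a>0$, and
\[(\log\mathsf m)'=\psi(x+s)-\psi(x)-\frac s{x+\gamma}=\mathcal LS_0,\qquad S_0(v)=s\big(\iota(v/s)-\iota(v-\gamma)\big).\]
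Here $S_0\ne0$, and $S_0$ changes sign at most once. So $\mathsf m$ takes no value three times, which proves the first assertion.

Suppose now that the vector lies in $L_s$. Then $(x_i+b)(\mathsf m(x_i)-\kappa)=A$ for some real $b$ and $A$. Necessarily $A\neq0$, and each $x_i+b$ has the sign of $A$. The function $M(x)=\kappa+A/(x+b)$ is positive on $[x_1,x_4]$ and agrees with $\mathsf m$ at four points. Hence $(\log(\mathsf m/M))'$ has at least three zeros in this interval. Also
\[(\log M)'=\frac1{x+a}-\frac1{x+b},\qquad a=b+A/\kappa,\]
where terms containing $a$ are omitted if $\kappa=0$.

If $A<0$, then $(\log M)'=\int_{-\infty}^0e^{-xy}(e^{-by}-e^{-ay})\,dy$ with a positive integrand. So $(\log(\mathsf m/M))'$ is the two-sided Laplace transform of a function that is negative for $y<0$ and changes sign at most once for $y>0$. It has at most two zeros, a contradiction.

If $A>0$, then $(\log(\mathsf m/M))'=\mathcal LS$, where
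\[S=S_0+S_1,\qquad S_1(v)=\iota(v-b)-\iota(v-a).\]
The function $S_1$ is nonnegative and $1$-Lipschitz. We claim that $\{S<0\}$ is an interval. It is empty unless $s>\gamma+1$, and in that case it lies in $(\gamma,s)$. There $S_0$ has slope $1-s$ up to $\gamma+1$ and slope $1$ afterwards. If $s\ge2$, then $S$ is nonincreasing on $[\gamma,\gamma+1]$ and nondecreasing on $[\gamma+1,s]$, which gives the claim. If $s<2$, then $\kappa=0$ and $S_0>-1$. In this case $S<0$ exactly where $S_0+(v-b)_+<0$, and the latter function is convex on $[\gamma,s]$. The claim follows again.

Thus $S$ has at most two sign changes, and so $S=0$. Then $S_0\le0$, which forces $\gamma=0$. Next $\mathsf m=M$, so $\kappa=\lim_{x\to\infty}\mathsf m(x)=1$, and hence $s\ge2$. Finally $S_0=-S_1$ is $1$-Lipschitz, so $s=2$.
\end{proof}

\begin{lem}\label{zeros}
Let $i\ge2$.
\begin{itemize}
\item[i.] If $0\le\Re p<1$ and $p\ne0$, then $|m_1(p)|<|m_i(p)|$.
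\item[ii.] If $\gamma=0$, the only zeros of $m_i-m_1$ in $0\le\Re p\le2$ are simple zeros at $0$ and $1$.
\end{itemize}
\end{lem}
\begin{proof}
Write $p=\sigma+\mathrm i\tau$ and
\[\Omega(\beta,p)=\partial_x\log m_\beta(p)=\psi(x+p)-\psi(x)-\frac p{x+\gamma}.\]
This function is strictly concave in real $p\ge0$.

i. By the beta integral, $m_1/m_i$ is the transform of a probability density. So $|(m_1/m_i)(p)|\le(m_1/m_i)(\sigma)$, strictly if $\tau\ne0$. Also $\Omega(\beta,0)=0\le\Omega(\beta,1)$, so $\Omega(\beta,\sigma)>0$ for $0<\sigma<1$. Hence $m_1(\sigma)<m_i(\sigma)$ for these $\sigma$.

ii. Now $x=\beta$. A zero $p$ satisfies $\int_{\beta_1}^{\beta_i}\Omega(\beta,p)\,d\beta\in2\pi\mathrm i\mathbb Z$. For real $p\ge0$, concavity shows that the only zeros are $0$ and $1$ and that they are simple. By part i and symmetry, it remains to consider $1\le\sigma\le2$ and $\tau>0$. Comparing the series for $\psi$ with integrals, we get
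\begin{gather*}
0<-\Im\Omega\le\frac\tau\beta-\arctan\frac\tau{\beta+2}\le\frac\tau\beta-\frac\tau{\beta+2}+\frac{\tau^3}{3(\beta+2)^3},\\
\Re\Omega\ge\Omega(\beta,2)+\frac12\log\Big(1+\frac{\tau^2}{(\beta+2)^2}\Big),\qquad \Omega(\beta,2)=-\frac1{\beta(\beta+1)}.
\end{gather*}
If $\tau\le4$, then $0<-\int\Im\Omega\,d\beta\le4\log3+64/54<2\pi$. If $\tau>4$, we use $\log(1+y)\ge\frac9{16}y$ on $[0,\frac{16}9]$ to obtain
\[\Re\Omega\ge\frac9{2(\beta+2)^2}-\frac1{\beta(\beta+1)}>0\qquad(\beta>1).\]
In neither case is $p$ a zero.
\end{proof}

Let $r$ be regularly varying with index $-\theta\le0$. We may take $r$ positive and continuous on $[1,\infty)$, and we put $R(t)=r(e^{t_+})$. If a bounded function $A$ is $O(R)+o(W)$ as $t\to\infty$, with $W\ge0$, then for each $\delta>0$ we have $|A|\le C_\delta R+\delta W$ on all of $\R$.

For $s\ge0$, $0<\eps\le1/4$ and $T\ge0$, define
\[w(t)=e^{st-\eps|t-T|},\qquad \av A=\int A(t)w(t)\,dt .\]
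Constants $C$ do not depend on $\eps$ or $T$ unless this is indicated. Since $w(t-z)/w(t)$ lies between $e^{-sz\pm\eps|z|}$, each of the kernels $N=\lambda,k_i,N_i$ satisfies
\begin{equation}\label{shift}
|\av{N\star A}-\hat N(s)\av A|\le C\eps\av{|A|},\qquad \av{|N\star A|}\le C\av{|A|}.
\end{equation}

\begin{lem}\label{elim}
Let $\chi$ have at most linear growth, let $Q_i$ be bounded with $\av{|Q_i|}<\infty$, and put $e_i=(k_i-k_1)\star\chi+Q_i-Q_1$. Then
\[\dist\big((\av{Q_i})_i,L_s\big)\le C\sum_i\big(\eps\av{|Q_i|}+\av{|e_i|}\big).\]
\end{lem}
\begin{proof}
Comparison of transforms shows that $N_j\star(k_i-k_1)\star\chi$ is symmetric in $i$ and $j$. Therefore
\[N_j\star(Q_i-Q_1)-N_i\star(Q_j-Q_1)=N_j\star e_i-N_i\star e_j .\]
By \eqref{shift}, every minor $\hat N_j(s)\av{Q_i-Q_1}-\hat N_i(s)\av{Q_j-Q_1}$ obeys the stated bound. Since $(\hat N_i(s))_i\ne0$, the lemma follows.
\end{proof}

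\begin{lem}\label{boot}
Let $W\ge0$ be bounded and satisfy \eqref{slow}. Put
\[\rho(W)=\sup\Big\{a:\int_0^\infty We^{at}dt<\infty\Big\},\qquad s=\min(\rho(W),\theta).\]
Then $\av W<\infty$. If for each small $\eps$ there is a $C_\eps$ such that $\av W\le C_\eps\av R$ for all $T$, then $W=O(R)$.
\end{lem}
\begin{proof}
Finiteness holds because $s-\eps<\rho(W)$ and $s+\eps>0$. Suppose that $s<\theta$, and take $\eps<\theta-s$. As $T\to\infty$, the function $e^{\eps T}w(t)$ increases to $e^{(s+\eps)t}$. Then $e^{\eps T}\av W\to\infty$ while $e^{\eps T}\av R$ stays bounded, a contradiction. So $s=\theta$. Theorem \ref{A1} gives $\av R\le C_\eps'R(T)e^{\theta T}$, and \eqref{slow} gives $W(T)e^{\theta T}\le C\av W$.
\end{proof}

\subsection{The quadratic estimate}
\begin{prop}\label{quad}
Suppose that $K_i-K_1=O(R)+o(E)$ for all $i$. Put $s=\min(\rho(E),\theta)$. If $(\gamma,s)\ne(0,2)$, then $E=O(R)$.
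\end{prop}
\begin{proof}
Let $\xi(t)=\int_0^\infty e^{-z}(\varphi(t)-\varphi(t+z))\,dz$. This function is bounded, and $(\varphi-\xi)'=-\xi$. Hence
\[\varphi(t+z)-\varphi(t)=\xi(t+z)-\xi(t)-\int_0^z\xi(t+y)\,dy=(\mu_z\star\xi)(t),\]
where the measure $\mu_z$ has transform $\hat\mu_z(p)=(1+1/p)(e^{-pz}-1)$. We also have
\[E(t)=\iint_{y<y'}\lambda(y-t)\lambda(y'-t)(\varphi(y')-\varphi(y))^2\,dy\,dy'\ge c\int_t^{t+1}\xi^2 .\]
So $\av{\xi^2}\le C\av E<\infty$. If $\av{\xi^2}=0$, then $E=0$ and we are done.

Otherwise $v=\xi\sqrt{w/\av{\xi^2}}$ is a unit vector in $L^2$. Let $\nu(d\tau)$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $v$. Write $p=s/2+\mathrm i\tau$. We have
\[\Big|\sqrt{w(t)/w(t+y)}-e^{-sy/2}\Big|\le C\eps e^{-sy/2+|y|/4}.\]
The inequality of Minkowski and the theorem of Plancherel therefore give, for a real measure $\mu$,
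\[\Big|\frac{\av{(\mu\star\xi)^2}}{\av{\xi^2}}-\int|\hat\mu(p)|^2d\nu\Big|\le C\eps\Big(\int e^{-sy/2+|y|/4}|\mu|(dy)\Big)^2 .\]
For $\mu=\mu_z$ the squared integral on the right is integrable in $z$ against $\lambda$ and each $k_i$. Apply the estimate to $\mu_z$, to $\int k_i(z)\mu_z\,dz$, and to differences of the latter measures. We obtain $\av E\le C\av{\xi^2}$ and
\[\frac{\av{\Var_i}}{\av{\xi^2}}=\int J_i\,d\nu+O(\eps),\qquad \frac{\av{((k_i-k_1)\star\varphi)^2}}{\av{\xi^2}}=\int I_i\,d\nu+O(\eps),\]
where
\[J_i=|1+1/p|^2\big(m_i(s)-|m_i(p)|^2\big),\qquad I_i=|1+1/p|^2|m_i(p)-m_1(p)|^2 .\]
These functions extend continuously to $\tau\in[-\infty,\infty]$, including the point $p=0$ when $s=0$, with $m_i(p)=0$ at $\tau=\pm\infty$. Each $J_i$ is strictly positive. Consider
\[\mathcal F(\nu)=\dist\Big(\big(\bb_i{\textstyle\int}J_i\,d\nu\big)_i,L_s\Big)+\sum_i\int I_i\,d\nu\]
on the compact set of all probability measures on $[-\infty,\infty]$.

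We claim that $\mathcal F$ does not vanish. If $\mathcal F(\nu)=0$, then $\nu$ is carried by the closed set on which all $I_i$ vanish. This set omits $p=0$, because $(\hat N_i(0))_i\ne0$. On it, $m_i(p)$ does not depend on $i$. Hence $\int J_i\,d\nu=A(m_i(s)-\kappa)$ with $A>0$ and $0\le\kappa<\min_im_i(s)$. If $s<2$, Lemma \ref{zeros}-i shows that the set is $\{\pm\infty\}$, so $\kappa=0$. This contradicts Lemma \ref{four}.

By continuity, $\mathcal F\ge c>0$. Apply Lemma \ref{elim} with $\chi=\varphi$ and $Q_i=\frac12\bb_i\Var_i$. For all small $\eps$ we get
\[\av E\le C\av{\xi^2}\le C\sum_i\big\langle|e_i|+((k_i-k_1)\star\varphi)^2\big\rangle .\]
By Lemma \ref{ent}-ii, $e_i=O(R)+o(E)$. The function $(k_i-k_1)\star\varphi$ is $O(R+E)$ and tends to $0$, so its square is also $O(R)+o(E)$. Both are bounded. Thus $\av E\le C(C_\delta\av R+\delta\av E)$ for every $\delta>0$, and Lemma \ref{boot} applies.
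\end{proof}

\subsection{The cubic estimate in the Gumbel domain}
In this subsection $\gamma=0$. We write $\tO(e^{-at})$ for a function that is $O(e^{-a't})$ for every $a'<a$.

\begin{lem}\label{inv}
There is an $\eta_0>0$ with the following property. Suppose that $|\chi(t+z)-\chi(t)|\le C(1+|z|)$ for all $t,z$, and that $(k_i-k_1)\star\chi=\tO(e^{-at})$ for all $i$, where $1<a\le2+\eta_0$. Then there are constants $c_0,c$ such that, for all $i$,
\[k_i\star\chi=c_0+ce^{-t}+\tO(e^{-at}),\qquad (k_i\star\chi)'=-ce^{-t}+\tO(e^{-at}).\]
\end{lem}
\begin{proof}
Fix $i\ge2$. By Stirling's formula, $m_1/m_i\to0$ as $|\Im p|\to\infty$, uniformly in vertical strips. By Lemma \ref{zeros}-ii there is therefore an $\eta_0\in(0,1/2)$ such that
\[\hat J(p)=\frac{p(p-1)m_i(p)}{(1+p)^4(m_i(p)-m_1(p))}\]
is analytic and $O((1+|p|)^{-2})$ for $-\eta_0\le\Re p\le2+\eta_0$. It is the transform of a kernel $J$ with $|J(z)|\le C\min(e^{-\eta_0z},e^{(2+\eta_0)z})$.

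Put $Y=(k_i-k_1)\star\chi$ and $\Phi=k_i\star\chi$. All derivatives of $Y$ are bounded, so by Theorem \ref{A3} they are all $\tO(e^{-at})$. Differentiation in $t$ multiplies the transform of a kernel by $-p$. Hence
\[\Phi''+\Phi'=J\star(1-\partial_t)^4Y=\tO(e^{-at}).\]
Two integrations give the expansions for this $i$. The bounds on $Y$ and $Y'$ give them for $i=1$ and show that $c_0$ and $c$ do not depend on $i$.
\end{proof}

We need one explicit expansion. Put $u=1/\beta$. If $z$ has density $k_\beta$, then $e^{-z}$ has moments $1$, $1+u$ and $m_\beta(3)=(1+u)(1+2u)$. Its variance is $u$, its third cumulant is $2u^2$, and its covariance with $e^{-2z}$ is $2u(1+u)$. Suppose that $\varphi$ is bounded and
\[\varphi(t)=ce^{-t}+\tfrac12c^2e^{-2t}+\pi_3e^{-3t}+O(e^{-4t})\]
for constants $c,\pi_3$. The cumulant expansion, with $\bb=(1-u)/u$, gives
\begin{equation}\label{third}
K_\beta=ce^{-t}+c^2e^{-2t}+\big(c^3P_\beta+\pi_3m_\beta(3)\big)e^{-3t}+O(e^{-4t}),\quad P_\beta=\frac{4-2u-2u^2}3 .
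\end{equation}
The first two terms do not depend on $\beta$. On the other hand, the four functions
\begin{equation}\label{indep}
1,\qquad m_\beta(3)=1+3u+2u^2,\qquad P_\beta,\qquad \bb m_\beta(3)=u^{-1}+2-u-2u^2
\end{equation}
form a basis of the span of $u^{-1},1,u,u^2$. They are therefore linearly independent on any four orders.

\begin{prop}\label{cubic}
Let $\theta\ge2$, and suppose that $K_i-K_1=O(R)+o(E)$ for all $i$. After adding a constant to $\varphi$, which only rescales $F$, there is a real $c$ with the following properties. Put
\[\varphi^*(t)=ce^{-t_+}+\tfrac12c^2e^{-2t_+},\qquad\chi=\varphi-\varphi^*,\qquad U=\lambda\star\chi^2,\qquad W=U+e^{-3t_+}.\]
Then $\chi$ is bounded, $E\le2U+Cc^2e^{-2t}$, and:
\begin{itemize}
\item[i.] if $c=0$, then $E=O(R)$;
\item[ii.] if $\theta>2$, then $U=o(e^{-2t})$;
\item[iii.] if $c\ne0$ and $K_i-K_1=O(R)+o(W)$ for all $i$, then $W=O(R)$.
\end{itemize}
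\end{prop}
\begin{proof}
Proposition \ref{quad}, applied to the rates $e^{-at}$ with $a<2$, gives $E=\tO(e^{-2t})$. Hence $(k_i-k_1)\star\varphi=\tO(e^{-2t})$. Take $c_0$ and $c$ from Lemma \ref{inv}, and subtract $c_0$ from $\varphi$. The bound on $E$ follows from $\varphi=\varphi^*+\chi$. Moreover
\begin{equation}\label{weak}
k_i\star\chi,\quad(k_i\star\chi)',\quad U\qquad\text{are all }\tO(e^{-2t}).
\end{equation}
For $U$, note that the variance of $\chi(t+Z)$ is $O(E+e^{-2t})$, and that it bounds $((\lambda-k_1)\star\chi)^2$ up to a constant. By \eqref{potter}, $\chi(t)\to0$ as $t\to\infty$, so $\chi$ is bounded. Both $U$ and $W$ satisfy \eqref{slow}.

Let $K_i^*$ be $K_i$ computed for $\varphi^*$. Then
\[e^{\bb_i(K_i-K_i^*)}=1+\int k_{i,t}(z)\big(e^{\bb_i\chi(t+z)}-1\big)\,dz,\]
where
\begin{align*}
k_{i,t}(z)&=k_i(z)e^{\bb_i(\varphi^*(t+z)-K_i^*(t))}\\
&=k_i(z)\Big(1+\bb_ice^{-t}(e^{-z}-1)+O\big(e^{-2t}(1+e^{-2z})\big)\Big).
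\end{align*}
We have $(e^{-z}-1)k_i=k_i'/\beta_i$, $k_i\star|\chi|^3=o(U)$ and $e^{-2t}\sqrt U\le e^{-t/2}U+e^{-7t/2}$. By \eqref{weak}, the last integral is $\tO(e^{-2t})$. With $Q_i=\frac12\bb_i\,k_i\star\chi^2$, it follows that
\begin{equation}\label{expand}
K_i=K_i^*+k_i\star\chi+Q_i-\frac{c\bb_i}{\beta_i}e^{-t}(k_i\star\chi)'+o(U)+O(e^{-7t/2}).
\end{equation}
By \eqref{third} and \eqref{weak}, the remainders in Lemma \ref{elim} are
\[e_i=K_i-K_1+o(U)+\tO(e^{-3t}).\]
By \eqref{shift}, $\av{Q_i}=\frac12\bb_i(m_i(s)+O(\eps))\av{\chi^2}$ and $\av U\asymp\av{\chi^2}$ for small $\eps$. Lemma \ref{elim} and Lemma \ref{four} with $\kappa=0$ now show that, for each $s\ge0$ and all small $\eps$,
\begin{equation}\label{apriori}
\av U\le C\sum_i\av{|e_i|}\qquad\text{whenever }\av U<\infty .
\end{equation}
Together with Lemma \ref{boot}, this gives the following fact.
\begin{itemize}
\item[($*$)] If $K_i-K_1=O(R')+o(U)$ for a rate $R'$ of index $-\theta'>-3$, then $U=O(R')$.
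\end{itemize}

i. Here $E\le2U$. If $\theta<3$, apply ($*$) with $R'=R$. If $\theta\ge3$, then ($*$) gives $\rho(E)>2$, and Proposition \ref{quad} applies.

ii. Here $e_i=o(e^{-2t})+o(U)$. Use \eqref{apriori} with $s=2$ and a fixed small $\eps$. After absorbing the term $o(U)$, we find that $\av U\to0$ as $T\to\infty$. By \eqref{slow}, $U(T)e^{2T}\to0$.

iii. If $\theta<3$, then $e^{-3t}=O(R)$ and ($*$) suffices. Let $\theta\ge3$. Then ($*$) gives $U=\tO(e^{-3t})$, so $\rho(W)=3$ and $(k_i-k_1)\star\chi=\tO(e^{-3t})$. Apply Lemma \ref{inv} to $\chi$. Its two constants vanish by \eqref{weak}, so $(k_i\star\chi)'=o(e^{-2t})$.

Now replace $Q_i$ by $Q_i+c^3P_ie^{-3t_+}$. By \eqref{third} and \eqref{expand}, the new remainders $e_i$ are $O(R)+o(W)$. For $s=3$, the new averages are
\[\tfrac12\bb_im_i(3)\av{\chi^2}+c^3P_i\av{e^{-3t_+}}+O(\eps\av W).\]
By the independence of the functions \eqref{indep}, the distance of this vector from $L_3$ is at least $c'\av W$ for small $\eps$, with $c'>0$. Lemma \ref{elim} then gives $\av W\le C(\eps\av W+\delta\av W+C_\delta\av R)$ for every $\delta>0$. Lemma \ref{boot} completes the proof.
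\end{proof}

\subsection{Main results}
\begin{thm}\label{main}
Assume (V) with $\gamma\ge0$. Let $1<\beta_1<\dots<\beta_4$, let the norming constants in $\Delta_n$ be arbitrary, and let $r$ be regularly varying with index $-\theta\le0$.
\begin{itemize}
\item[(a)] Suppose that $\Delta_n=O(r(n))+o(D_n^2)$. If $\gamma>0$ or $\theta<2$, then $D_n=O(r(n)^{1/2})$. If $\gamma=0$ and $\theta>2$, then either $D_n=O(r(n)^{1/2})$ or $D_n\asymp1/n$.
\item[(b)] If $\Delta_n=O(r(n))+o(D_n^3)$, then $D_n=O(r(n)^{1/3})$.
\item[(c)] If (V$^+$) holds and $\Delta_n=O(r(n))+o(d_n^3)$, then $d_n=O(r(n)^{1/3})$.
\end{itemize}
\end{thm}
\begin{proof}
Let $\delta_n$ be $D_n^2$, $D_n^3$ or $d_n^3$ in the three cases. Lemma \ref{upper} gives $\delta_n\le CE(\log n)$. By Lemma \ref{ent}-iii with $N>\theta$, and by \eqref{slow}, we get $K_i-K_1=O(R)+o(E)$. If $\gamma>0$ or $\theta<2$, Proposition \ref{quad} gives $E=O(R)$, and we are done. Otherwise Proposition \ref{cubic} applies. If $c=0$, its part i again gives $E=O(R)$. So let $c\ne0$.

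In case (a), with $\theta>2$, part ii gives $U=o(e^{-2t})$. Then $E=O(e^{-2t})$ and $\int_0^1|\chi(t+z)|\,dz=o(e^{-t})$. Lemmas \ref{upper} and \ref{lower} give $D_n\asymp1/n$.

In case (b) we have $D_n^3\le CE^{3/2}\le CW$. In case (c), split $\varphi_t$ into the parts coming from $\varphi^*$ and from $\chi$. The first is $O(e^{-t}(1+e^{-z}))$. The second is bounded and Lipschitz, so \eqref{lip} applies to it. Lemma \ref{upper} then gives $d_n^3\le CW$. In both cases $\delta_n\le CW(\log n)$, so Lemma \ref{ent}-iii gives $K_i-K_1=O(R)+o(W)$. By part iii of Proposition \ref{cubic}, $\delta_n=O(r(n))$.
\end{proof}

\begin{cor}\label{cor}
Assume (V), and suppose that $n^ND_n$ is unbounded for some $N$. For any four distinct orders greater than $1$ and any norming constants:
\begin{itemize}
\item[(a)] $\Delta_n$ is not $o(D_n^2)$, unless $\gamma=0$ and $D_n\asymp1/n$;
\item[(b)] $\Delta_n$ is not $o(D_n^3)$.
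\end{itemize}
If (V$^+$) holds and $n^Nd_n$ is unbounded for some $N$, then $\Delta_n$ is not $o(d_n^3)$.
\end{cor}
\begin{proof}
We may take $N\ge1$. Apply Theorem \ref{main} with $r(n)=n^{-3N}$.
\end{proof}

\section{Sharpness of the lower bounds}
Every bounded smooth $\varphi$ with $\varphi'\to0$ defines a law $F=\Lambda\circ V^{-1}$ satisfying (V$^+$) and $h\to\gamma$. All the examples below have these two properties.

\begin{lem}\label{osc}
Let $\varphi(t)=B(t)+A(t)\sin(e^{\omega t})$ with $\omega>0$. Suppose that $A$ and $B$ are smooth, vanish for $t\le0$, have bounded derivatives of all orders, and are $O(e^{-at})$ for some $a>0$. Then for every $N$,
\[e^{\bb K_\beta}=k_\beta\star\Big(e^{\bb B}\sum_{l\ge0}\frac{(\bb A/2)^{2l}}{(l!)^2}\Big)+O(e^{-Nt}).\]
\end{lem}
\begin{proof}
Truncate the Taylor series of $\exp(\bb A\sin e^{\omega y})$ with error $O(e^{-Ny})$. This costs $O(e^{-Nt})$, since $m_\beta(N)<\infty$. Expand the powers of the sine in harmonics. The constant harmonics give the displayed series, up to the same error. Every other term has the form
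\[\int k_\beta(y-t)A_1(y)\exp(\mathrm i je^{\omega y})\,dy,\qquad j\ne0,\]
where $A_1$ and all its derivatives are bounded. Each integration by parts gains a factor $e^{-\omega y}$. Every derivative of $k_\beta$ is integrable against $e^{-sz}$ for all $s\ge0$, so the term is $O(e^{-Nt})$.
\end{proof}

\begin{thm}\label{ex}
\begin{itemize}
\item[(a)] Let $F$ be the law of $Z-e^{-Z}$, where $Z$ is a Gumbel variable. Then $\gamma=0$ and $D_n\asymp d_n\asymp1/n$. With $a_n=\exp(n^{-1}-n^{-2})$, for every $\beta>1$,
\[H_\beta(g_n)-H_\beta(\lambda)=\frac{5\beta+1}{3\beta n^3}+O(n^{-4}).\]
\item[(b)] For every $\gamma\ge0$ and $a>0$ there is an $F$ satisfying (V$^+$) such that $D_n\asymp n^{-a}$ and, with $a_n=n^\gamma$, $H_\beta(g_n)-H_\beta(g)=O(n^{-2a})$ for every $\beta>1$.
\item[(c)] For any $1<\beta_1<\beta_2<\beta_3$ there are an $F$ satisfying (V$^+$) with $\gamma=0$, and constants $a_n$, such that $D_n\asymp d_n\asymp1/n$ and
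\[H_{\beta_i}(g_n)-H_{\beta_i}(\lambda)=O(n^{-N})\qquad\text{for $i=1,2,3$ and every }N.\]
\end{itemize}
\end{thm}
\begin{proof}
(a) Here $V(t)=t-e^{-t}$ and, for large $t$,
\[\varphi(t)=-\log(1+e^{-t})=-e^{-t}+\tfrac12e^{-2t}-\tfrac13e^{-3t}+O(e^{-4t}).\]
After the reduction of Section 2, apply \eqref{third} with $c=-1$ and $\pi_3=-1/3$. The third coefficient is $-(5+u)/3$, and Lemma \ref{ent}-i gives the expansion. Lemmas \ref{upper} and \ref{lower} give the rates of $D_n$ and $d_n$.

(b) In Lemma \ref{osc} take $B=0$, $\omega=a/2$, and $A(t)=e^{-at}$ for $t\ge1$. Then $\varphi'\to0$ and $K_\beta=O(e^{-2at})$, which gives the entropy rate. Lemma \ref{upper} gives $D_n=O(n^{-a})$.

For the lower bound, take any norming constants with $\delta_n=\int|g_n-g|=O(n^{-a})$, and put $X(z)=(V(t+z)-b_n)/a_n$. Comparison of distribution functions gives $X-q=O(n^{-a})$ on $[0,1]$. Also $X'(z)=\alpha_ne^{\gamma z-\varphi(t+z)}$ for a constant $\alpha_n$. Hence $\alpha_n-1$ and $X'-q'$ are $O(n^{-a})$. Consequently
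\[g(X(z))X'(z)=\lambda(z)e^{Y(z)-\varphi(t+z)},\qquad Y=\log\alpha_n+\log g(X)-\log g(q),\]
where $Y$ and $Y'$ are $O(n^{-a})$ on $[0,1]$. Therefore
\[\delta_n\ge\int_0^1|\lambda-g(X)X'|\ge c\int_0^1\big(\varphi(t+z)-Y(z)\big)\sin\big(e^{a(t+z)/2}\big)\,dz .\]
The term containing $\varphi$ is at least $c'n^{-a}$. The term containing $Y$ is $O(n^{-3a/2})$, by an integration by parts.

(c) We use Lemma \ref{osc} with $\omega=1/2$ and
\[B\sim e^{-t}+\tfrac12e^{-2t}+\sum_{j\ge3}\pi_j(t)e^{-jt},\qquad A^2\sim4\sum_{j\ge3}\alpha_j(t)e^{-jt},\]
where $\pi_j$ and $\alpha_j$ are polynomials to be chosen. Then $K_\beta$ has an asymptotic expansion in powers of $e^{-t}$ with polynomial coefficients. By \eqref{third}, the first two coefficients equal $1$. For $j\ge3$, the $j$th coefficient is
\[m_\beta(j-\partial_t)(\pi_j+\bb\alpha_j)+\Pi_{j,\beta},\]
where the polynomial $\Pi_{j,\beta}$ depends only on earlier choices, and $\Pi_{3,\beta}=P_\beta$. We choose $\pi_j,\alpha_j$ so that this coefficient is the same for the three orders.

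For $j=3$ we take constants. Put $u_i=1/\beta_i$, $\sigma_1=u_1+u_2+u_3$ and $\sigma_3=u_1u_2u_3$. Subtract the common value and multiply by $u$. By \eqref{indep}, the condition becomes
\[\alpha_3+C'u+(3\pi_3-\tfrac23-\alpha_3)u^2+(2\pi_3-\tfrac23-2\alpha_3)u^3=-\frac{\alpha_3}{\sigma_3}\prod_{i=1}^3(u-u_i),\]
with $C'$ free. Comparing the coefficients of $u^2$ and $u^3$, we find a unique solution, and
\[\alpha_3=\frac{2\sigma_3}{3(3+2\sigma_1-4\sigma_3)} .\]
This number is positive, because $\sigma_1>3\sigma_3$. Uniqueness shows that the analytic function
\[\mathcal D(s)=\det\big[m_i(s),\ \bb_im_i(s),\ 1\big]_{i=1}^3\]
satisfies $\mathcal D(3)\ne0$.

For $j>3$, the operator $\mathcal D(j-\partial_t)$ is thus a nonzero power series in $\partial_t$, and it maps the polynomials onto the polynomials. Using the adjugate matrix, we can solve the three equations for $\pi_j$, $\alpha_j$ and the common value.

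Theorem \ref{A4} provides smooth functions with these expansions. Since $\alpha_3>0$, the square root $A$ is smooth for large $t$, and all its derivatives are $O(e^{-3t/2})$. Multiply $A$ by a smooth cutoff. Then $\varphi=e^{-t}+O(e^{-3t/2})$ and $\varphi'=O(e^{-t})$, so Lemmas \ref{upper} and \ref{lower} give $D_n\asymp d_n\asymp1/n$. The three functions $K_i$ have the same asymptotic expansion. Take $\log a_n=-K_1(\log n)$ in Lemma \ref{ent}-i.
\end{proof}

Part (a) shows that the exception in Corollary \ref{cor}(a) occurs, and that the exponent $3$ is optimal in the Gumbel domain for both $D_n$ and $d_n$. Part (b) shows that the exponent $2$ is optimal in both domains. Part (c) shows that, in the Gumbel domain, no choice of three orders gives a lower bound by any power of $D_n$ or $d_n$.

\appendix
\section{}
\begin{thm}\label{A1}(Bingham, Goldie and Teugels (1987), Theorems 1.2.1 and 1.5.6.)
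If $\varphi$ is measurable and $\varphi(t+z)-\varphi(t)\to0$ as $t\to\infty$ for each $z$, then the convergence is locally uniform in $z$. If $r$ is positive and continuous on $[1,\infty)$ and regularly varying with index $-\theta$, then for each $\eps>0$,
\[r(e^t)e^{\theta t}\le C_\eps\,r(e^T)e^{\theta T}e^{\eps|t-T|},\qquad t,T\ge0 .\]
\end{thm}

\begin{thm}\label{A2}(Descartes' rule for Laplace transforms; Karlin (1968), Chapter 5.)
Let $S$ be piecewise continuous, not almost everywhere zero, with at most $j$ sign changes on $\R$. Then $\int e^{-yv}S(v)\,dv$ has at most $j$ real zeros in the interior of its interval of absolute convergence.
\end{thm}

\begin{thm}\label{A3}(Landau--Kolmogorov inequality.)
For the supremum norm on a half-line and $0<j<N$,
\[\|Y^{(j)}\|\le C_{j,N}\|Y\|^{1-j/N}\|Y^{(N)}\|^{j/N}.\]
\end{thm}

\begin{thm}\label{A4}(Borel's lemma.)
For any polynomials $\pi_1,\pi_2,\dots$ there is a smooth function that vanishes for $t\le0$ and has the asymptotic expansion $\sum_j\pi_j(t)e^{-jt}$ as $t\to\infty$. The expansion may be differentiated termwise any number of times.
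\end{thm}

\begin{thebibliography}{99}
\bibitem{BGT} Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987), \emph{Regular Variation}, Cambridge University Press.
\bibitem{BI} Bingham, N. H. and Inoue, A. (2000), Tauberian and Mercerian theorems for systems of kernels, \emph{J. Math. Anal. Appl.} 252, 177--197.
\bibitem{dHR1} de Haan, L. and Resnick, S. I. (1982), Local limit theorems for sample extremes, \emph{Ann. Probab.} 10, 396--413.
\bibitem{dHR2} de Haan, L. and Resnick, S. I. (1996), Second-order regular variation and rates of convergence in extreme-value theory, \emph{Ann. Probab.} 24, 97--124.
\bibitem{DS} Drasin, D. and Shea, D. F. (1976), Convolution inequalities, regular variation and exceptional sets, \emph{J. Analyse Math.} 29, 232--293.
\bibitem{FM} Falk, M. and Marohn, F. (1993), Von Mises conditions revisited, \emph{Ann. Probab.} 21, 1310--1328.
\bibitem{Ge} G\'erard, P. (1991), Microlocal defect measures, \emph{Comm. Partial Differential Equations} 16, 1761--1794.
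\bibitem{Jo} Johnson, O. (2020), Information-theoretic convergence of extreme values to the Gumbel distribution, arXiv:2007.03569.
\bibitem{Ka} Karlin, S. (1968), \emph{Total Positivity}, Stanford University Press.
\bibitem{Om} Omey, E. (1988), Rates of convergence for densities in extreme value theory, \emph{Ann. Probab.} 16, 479--486.
\bibitem{Re} Resnick, S. I. (1987), \emph{Extreme Values, Regular Variation, and Point Processes}, Springer.
\bibitem{Ro} Rootz\'en, H. (1984), Attainable rates of convergence of maxima, \emph{Statist. Probab. Lett.} 2, 219--221.
\bibitem{Sa} Saeb, A. (2014a), On R\'enyi entropy convergence of the max domain of attraction, arXiv:1402.0947.
\bibitem{Sb} Saeb, A. (2014b), Rates of convergence for R\'enyi entropy in extreme value theory, arXiv:1402.4316.
\bibitem{Sm} Smith, R. L. (1982), Uniform rates of convergence in extreme-value theory, \emph{Adv. Appl. Probab.} 14, 600--622.
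\bibitem{Ta} Tartar, L. (1990), H-measures, a new approach for studying homogenisation, oscillations and concentration effects in partial differential equations, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115, 193--230.
\end{thebibliography}
\end{document}
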